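# The Secrecy Pre-loglog of Noncoherent Fading Channels with Finitely Many Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-antenna wiretap channel in which the receiver and the eavesdropper observe the input through noncoherent multipath fading channels. Each channel has finitely many paths, whose gains are independent, zero-mean, stationary, ergodic processes of finite variance and finite differential entropy rate. We show that the ratio of the secrecy capacity to log log SNR converges to a rational number that depends only on the two sets of path delays, and we characterize this number. The secrecy capacity is bounded in the SNR if, and only if, the receiver's delay set is a union of translates of the eavesdropper's. For delay sets $\{0,\dots,L\}$ and $\{0,\dots,M\}$ the limiting ratio is $(M-L)^+/(M+1)$. If, in addition, $M>L$ and the fading is memoryless Rayleigh, we find the secrecy capacity up to a term that vanishes at high SNR.

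## I. Introduction

This paper concerns confidential communication at high signal-to-noise ratio (SNR) over multipath fading channels whose gains are unknown to all terminals.

Without an eavesdropper, the growth of capacity is well understood. Lapidoth and Moser [1] proved that it is $\log\log\mathsf{SNR}$ for flat fading of finite entropy rate. Koch and Lapidoth [2], [3] proved that the coefficient of $\log\log\mathsf{SNR}$, the *pre-loglog*, remains 1 for any finite number of paths. By this measure all such channels are equally good.

We ask whether they also convey the *same* information. Suppose that one transmission is heard through two of them. How much can be sent through the first that cannot be learned through the second? The answer turns out to depend on the arithmetic of the delays. A strong symbol and its echoes drown out weaker symbols, and different delays drown out different symbols.

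The wiretap channel is due to Wyner [4]. Noncoherent versions have been studied for flat fast fading [5] and for flat block fading [6]. Differences in coherence structure [7] and in the number of channel taps [8] have been used to gain secure degrees of freedom. Those gains rely on channel coefficients that stay constant over several symbols, whereas here even the ordinary capacity has no degrees of freedom. In method, the closest work is Lapidoth's analysis of noncoherent networks [9], from which we take the idea of ordering the inputs by magnitude. Using strong symbols to jam the eavesdropper is a form of artificial noise [10]. We know of no earlier result on the high-SNR secrecy capacity of the model of [2].

### A. Channel Model

Let $\mathcal B$ and $\mathcal E$ be finite sets of nonnegative integers, each containing $0$. Put $L=\max\mathcal B$, $M=\max\mathcal E$, and $D=\max\{L,M,1\}$. For complex inputs $x_1,x_2,\dots$, the receiver and the eavesdropper observe
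$$
Y_k=\sum_{\ell\in\mathcal B}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad
\tilde Y_k=\sum_{\ell\in\mathcal E}\tilde H_k^{(\ell)}x_{k-\ell}+\tilde Z_k,\qquad k\ge1,
$$
where $x_j=0$ for $j\le0$. The noises are independent and identically distributed (IID) circularly-symmetric Gaussian, normalized to variance 1.

Every gain process is zero-mean, stationary, and ergodic, and has differential entropy rate greater than $-\infty$. The variances $\alpha_\ell$ of $H_k^{(\ell)}$ and $\beta_\ell$ of $\tilde H_k^{(\ell)}$ are positive and finite. The gain and noise processes are independent of each other and of the input. All terminals know their laws, including $\mathcal B$ and $\mathcal E$, and none knows their realizations. Each of the two channels is thus an ergodic instance of the channel in [2].

### B. Secrecy Capacity

A code of rate $R$ maps a uniform message $W$, taking $\lceil e^{nR}\rceil$ values, to a possibly random input $X=(X_1,\dots,X_n)$ with
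$$
\frac1n\sum_{k=1}^n\mathsf E|X_k|^2\le P=\mathsf{SNR}.
$$
Letters without a time index denote $n$-tuples, and logarithms are natural. A rate is achievable if there are codes for which the error probability and $\frac1nI(W;\tilde Y)$ both tend to zero. The *secrecy capacity* $C_s(\mathsf{SNR})$ is the supremum of the achievable rates. By Fano's inequality, such codes satisfy
$$
nR\le I(W;Y)-I(W;\tilde Y)+o(n).\tag{1}
$$

Our results involve the following combinatorial quantity. Fix a total order $\prec$ on $\mathbb Z$, thought of as ranking the inputs by strength. An integer is *heard through* a set $\mathcal S$ if it is the top element of some *window* $k-\mathcal S$, $k\in\mathbb Z$. It is *private* if it is heard through $\mathcal B$ but not through $\mathcal E$. Let $\nu_n$ be the maximum, over all orders, of the number of private integers in $\{1,\dots,n\}$. This sequence is subadditive, so we may define
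$$
\lambda=\lambda(\mathcal B,\mathcal E)=\lim_{n\to\infty}\frac{\nu_n}{n}=\inf_n\frac{\nu_n}{n}.
$$

### C. Main Results

Throughout, $c$ denotes a finite constant that depends only on the channel laws and may change from line to line.

**Theorem 1.** *For the above model and all sufficiently large SNR,*
$$
\lambda\log\log\mathsf{SNR}-2\lambda\log\log\log\mathsf{SNR}-c\ \le\ C_s(\mathsf{SNR})\ \le\ \lambda\log\log\mathsf{SNR}+c.\tag{2}
$$
*The secrecy pre-loglog $\lambda$ is rational and can be computed from $\mathcal B$ and $\mathcal E$. The secrecy capacity is bounded in the SNR if, and only if, $\mathcal B=\mathcal E+\mathcal F$ for some set of integers $\mathcal F$.*

*Proof:* See Section II.

Thus, whenever the delay sets differ, at least one of the two observers can be sent secrets from the other at unbounded rate. The secrecy capacity can be unbounded even if the receiver has all of the eavesdropper's echoes and more, as for $\mathcal B=\{0,1,3\}$ and $\mathcal E=\{0,1\}$.

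To evaluate $\lambda$, let $\tau(\mathcal E)$ be the *covering density* of $\mathcal E$, i.e., the least density of a periodic set $\mathcal J$ with $\mathcal J+\mathcal E=\mathbb Z$ (see [11] and [12, Thm. 5.1]). Clearly $\tau(\mathcal E)\ge1/|\mathcal E|$.

**Theorem 2.**

*(a) If $\mathcal B=\{0,\dots,L\}$ and $\mathcal E=\{0,\dots,M\}$, then $\lambda=(M-L)^+/(M+1)$.*

*(b) Always $\lambda\le1-\tau(\mathcal E)$. Equality holds if every nonzero element of $\mathcal B$ exceeds $M$, and in particular if $\mathcal B=\{0\}$.*

*(c) If $\mathcal B=\{0,L\}$ and $\mathcal E=\{0,M\}$ with $L,M\ge1$, then*
$$
\lambda=\begin{cases}\dfrac{M-L}{2M-L}&\text{if }L\text{ divides }M,\\[2mm] 1/2&\text{otherwise.}\end{cases}
$$

*(d) Given $|\mathcal B|$, $|\mathcal E|$, and $\epsilon>0$, there is a $Q$ with the following property. Let $d_1,\dots,d_q$ list the nonzero elements of $\mathcal B$ followed by those of $\mathcal E$. If $\sum_ih_id_i\ne0$ for all integer vectors $h$ with $0<\max_i|h_i|\le Q$, then*
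$$
1-1/|\mathcal E|-\epsilon\le\lambda\le1-1/|\mathcal E|.
$$

*Proof:* See Section III.

For fixed numbers of paths, the hypothesis of (d) holds with probability tending to 1 when the delays are drawn uniformly from a growing range. For such delays the number of the receiver's paths is asymptotically irrelevant, in contrast to (a).

For consecutive delays and Rayleigh fading we also obtain the constant term. Let $\gamma$ denote Euler's constant.

**Theorem 3.** *Let $\mathcal B=\{0,\dots,L\}$ and $\mathcal E=\{0,\dots,M\}$ with $m=M-L\ge1$. Let every gain process be IID circularly-symmetric Gaussian. Then, as $\mathsf{SNR}\to\infty$,*
$$
C_s(\mathsf{SNR})=\frac{m(\log\log\mathsf{SNR}-1-\gamma)+\log V}{M+1}+o(1),
$$
*where $V=1$ if $L=0$ and $V=2^{m-1}/m!$ if $L\ge1$.*

*Proof:* See Section IV.

The path variances do not appear in this expansion. Any fixed power advantage of the eavesdropper therefore costs nothing in the limit.

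## II. Proof of Theorem 1

Section II-A establishes the properties of $\lambda$. Sections II-B and II-C prove the upper and lower bounds in (2). The boundedness criterion then follows from Lemma 4(iii).

### A. Properties of $\lambda$

Call an order *periodic* if it is invariant under some nonzero translation.

**Lemma 4.**

*(i) We have $\lambda n\le\nu_n\le\lambda n+2D$, and $\lambda$ is the supremum over periodic orders of the density of private integers.*

*(ii) The number $\lambda$ is rational and computable.*

*(iii) We have $\lambda=0$ if, and only if, $\mathcal B=\mathcal E+\mathcal F$ for some $\mathcal F$.*

*Proof:* Whether $j$ is private depends only on the order on $[j-D,j+D]$.

(i) Take an order attaining $\nu_n$, and let $r(j)$ be the rank of $j$ among $1,\dots,n$, counted from the bottom. Extend $r$ with period $n$, and order $\mathbb Z$ lexicographically by $(r(j),j)$. In every period, all but the first and last $D$ positions keep their status. The density of private integers is therefore at least $(\nu_n-2D)/n$. Since no order gives a density above $\lambda$, both claims follow.

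(ii) We use the overlap graph of permutations [13], in analogy with [12, Thm. 5.1]. Its vertices are the orderings of $2D$ consecutive positions. Each ordering of $2D+1$ consecutive positions is an edge, leading from its restriction to the first $2D$ positions to its restriction to the last $2D$. Give the edge weight 1 if its middle position is private, and weight 0 otherwise.

Every order gives a walk. Conversely, every finite walk comes from an order, because each new integer can be inserted in any prescribed place relative to its $2D$ predecessors. Hence $\nu_n$ is the largest weight of a walk with $n$ edges. Decomposing walks into cycles and a path shows that $\lambda$ is the largest mean weight of a simple cycle.

(iii) If $\mathcal B=\mathcal E+\mathcal F$, then every $\mathcal B$-window is a union of $\mathcal E$-windows, and its top element tops one of them. So no integer is private.

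Otherwise some $\ell\in\mathcal B$ lies in no translate of $\mathcal E$ contained in $\mathcal B$. Put the set $-\mathcal B$ below all other integers, with $-\ell$ as its top element. Then $-\ell$ is private. Repeating the ordering of $[-\ell-D,-\ell+D]$ periodically gives $\lambda\ge1/(2D+1)$. ∎

### B. Converse

We first reduce each channel to a sliding maximum. Define
$$
U_j=\lfloor\log(1+|X_j|^2)\rfloor,\qquad A_k=\max_{\ell\in\mathcal B}U_{k-\ell},\qquad \tilde A_k=\max_{\ell\in\mathcal E}U_{k-\ell},
$$
with $U_j=0$ for $j\notin[1,n]$.

We shall use that a complex random variable $\Theta$ satisfies
$$
h(\Theta)\le\tfrac32\log\pi+\mathsf E\log|\Theta|+\mathsf E|\Theta|^2,\tag{3}
$$
by Gibbs' inequality with the density $\pi^{-3/2}|z|^{-1}e^{-|z|^2}$. Consequently, an upper bound on $\mathsf E|\Theta|^2$ and a lower bound on $h(\Theta)$ together bound $\mathsf E\bigl|\log|\Theta|\bigr|$.

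**Lemma 5.** *For every input law of finite power, $I(X;Y|A)\le cn$ and $H(A|Y)\le cn$. The same holds for $(\tilde Y,\tilde A)$.*

*Proof:* Let $\Theta_k=e^{-A_k/2}Y_k$. We claim that, for every input $x$,
$$
\mathsf E\bigl[|\Theta_k|^2\,\big|\,X=x\bigr]\le1+e\sum_\ell\alpha_\ell,\qquad h(\Theta_k|\Theta_1,\dots,\Theta_{k-1},X=x)\ge-c.\tag{4}
$$
The first bound is immediate. For the second, if $A_k=0$, condition further on all gains and on the past noise. This leaves the entropy $\log(\pi e)$ of $Z_k$.

If $A_k\ge1$, some $\ell\in\mathcal B$ has $|x_{k-\ell}|^2\ge e^{A_k}/2$. Condition further on the noise, on the other paths, and on the past gains of path $\ell$. What remains is at least the entropy rate of path $\ell$ minus $\log2$. This proves (4).

From (4) we get $I(X;Y|A)=h(\Theta|A)-h(\Theta|X)\le cn$. From (3) and (4), the integer $A_k-\lfloor\log|Y_k|^2\rfloor$ has bounded mean absolute value, and hence bounded entropy. Thus $H(A_k|Y_k)\le c$. ∎

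We have
$$
I(W;Y)\le I(W;A)+I(X;Y|A),\qquad I(W;\tilde Y)\ge I(W;\tilde A)-H(\tilde A|\tilde Y),
$$
and $I(W;A)-I(W;\tilde A)\le H(A|\tilde A)$. So (1) and Lemma 5 give
$$
nR\le H(A|\tilde A)+cn+o(n).\tag{5}
$$

Order $\mathbb Z$ lexicographically by $(U_j,j)$. Let $\Pi$ list the top elements of the windows $k-\mathcal B$ and $k-\mathcal E$ for $1\le k\le n$. Then $H(\Pi)\le n\log(|\mathcal B||\mathcal E|)$.

Let $\mathcal M$ be the set of $j\in[1,n]$ that top one of these $\mathcal B$-windows and none of these $\mathcal E$-windows. It is determined by $\Pi$. Every $j\in\mathcal M$ with $j\le n-D$ is private, because all windows containing $j$ have their index in $[1,n]$. Hence $|\mathcal M|\le\lambda n+3D$ by Lemma 4(i).

The sequence $A$ is a function of $\Pi$, $\tilde A$, and $(U_j)_{j\in\mathcal M}$. Let $N=\log(1+P)$, so that $\sum_j\mathsf EU_j\le nN$ by Jensen's inequality. Gibbs' inequality with the law $(1-e^{-1/N})e^{-u/N}$ on $u=0,1,\dots$ yields
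$$
H(A|\tilde A)\le H(\Pi)+\mathsf E\sum_{j\in\mathcal M}\Bigl(\log(1+N)+\frac{U_j}N\Bigr)\le(\lambda n+3D)\log(1+N)+cn.
$$
Together with (5), this proves the upper bound in (2).

### C. Direct Part

We use a form of the standard resolvability argument for wiretap codes [14].

**Lemma 6.** *For each $n$, let $X$ have a law $P_n$ under which $\max_k|X_k|^2\le P$. Let $p(\cdot|x)$ be the conditional density of the eavesdropper's observation $O$, and let $q_n$ be a positive probability density. Suppose that*

*(i) random codebooks drawn IID from $P_n$ can be decoded by the receiver with vanishing average error probability at all rates below $R_1$;*

*(ii) $\mathsf E\bigl[\bigl(\log\frac{p(O|X)}{q_n(O)}-nR_2\bigr)^+\bigr]=o(n)$, where $R_2\ge0$.*

*Then $C_s\ge R_1-R_2$.*

*Proof:* Give each message $K_n=\lceil e^{nR_2}\rceil$ independent codewords, and send one of them at random. By (i), message rates below $R_1-R_2$ are reliable.

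Let $p(\cdot)$ be the density of $O$ under $P_n$. The leakage is at most the mean relative entropy from the law of $O$ given the message to $p(\cdot)$. Averaging over codebooks, and applying Jensen's inequality to the $K_n-1$ codewords not sent, bounds it by
$$
\mathsf E\log\Bigl(1+\frac{p(O|X)}{K_n\,p(O)}\Bigr)\le\mathsf E\Bigl[\Bigl(\log\frac{p(O|X)}{K_n\,q_n(O)}\Bigr)^+\Bigr]+\mathsf E\log\Bigl(1+\frac{q_n(O)}{p(O)}\Bigr)\le o(n)+\log2.
$$
Some sequence of codebooks therefore has vanishing error probability and vanishing normalized leakage. ∎

Assume that $\lambda>0$ and that $P$ is large. As in [2] and [9], we assign separate power ranges to the symbols of a block. In [2] these ranges increase with time. Here they follow an optimal order.

*Inputs.* Put
$$
\theta=\log P,\qquad b=\lceil\log\theta\rceil,\qquad K=\Bigl\lfloor\frac{\theta}{6b\log\theta}\Bigr\rfloor.
$$
Let $r$ be the rank function of period $b$ from the proof of Lemma 4(i). The *data positions* of a block are its private positions other than its first and last $D$ positions. There are at least $\lambda b-2D$ of them per block. Send
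$$
X_j=\theta^{3((r(j)-1)K+s_j)},
$$
where the $s_j$ are IID uniform on $\{1,\dots,K\}$ at the data positions of complete blocks, and $s_j=1$ elsewhere. Then $|X_j|^2\le\theta^{6bK}\le P$. In each window, the top input exceeds the other inputs, and the number 1, by a factor of at least $\theta^3$.

*The receiver.* Call a time $k$ *good* if $|Z_k|\le\theta$ and $\theta^{-1}\le|H_k^{(\ell)}|\le\theta$ for all $\ell\in\mathcal B$. By (3) and Markov's inequality, a time fails to be good with probability at most $c/\log\theta$. Put $\epsilon=2c/\log\theta$. By the ergodic theorem, with probability tending to 1 all but at most $\epsilon n$ times are good.

Every data position $j$ tops some window $k-\mathcal B$, and different positions top different windows. If this $k$ is good, then the other paths and the noise contribute at most $|\mathcal B|\theta^{-2}X_j$ in magnitude. Hence
$$
\frac1{2\theta}\le\frac{|Y_k|}{X_j}\le2\theta,
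$$
which determines $s_j$ because $\theta^3>4\theta^2$.

The decoder estimates every $s_j$ in this way and looks for a codeword that differs from the estimates in at most $\epsilon n$ places. If there are $n_d$ data positions, an independent codeword passes this test with probability at most $2^nK^{\epsilon n-n_d}$. Condition (i) thus holds with
$$
R_1=\Bigl(\lambda-\frac{2D}b-\epsilon\Bigr)\log K-\log2\ \ge\ \lambda\log\theta-2\lambda\log\log\theta-c.\tag{6}
$$

*The eavesdropper.* Let $k-\ell_k$ be the position of the largest input in $k-\mathcal E$. It is never a data position, so neither $\ell_k$ nor $X_{k-\ell_k}$ depends on the data. We give the eavesdropper the array $O$ defined by
$$
O_k^{(\ell_k)}=\sum_{\ell\in\mathcal E}\tilde H_k^{(\ell)}\frac{X_{k-\ell}}{X_{k-\ell_k}},\qquad O_k^{(\ell)}=\tilde H_k^{(\ell)}\quad(\ell\ne\ell_k).
$$
This can only increase the leakage, since $\tilde Y_k=X_{k-\ell_k}O_k^{(\ell_k)}+\tilde Z_k$.

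Given $X$, the map from the array of gains $\tilde H$ to $O$ is linear with determinant 1. Hence $p(O|X)=f_n(\tilde H)$, where $f_n$ is the density of $\tilde H$. Moreover, $\|O\|^2\le(|\mathcal E|+1)\|\tilde H\|^2$. With $q_n$ the standard complex Gaussian density,
$$
\log\frac{p(O|X)}{q_n(O)}\le\log f_n(\tilde H)+(|\mathcal E|+1)\|\tilde H\|^2+n|\mathcal E|\log\pi.\tag{7}
$$

For a stationary ergodic process of finite variance and finite differential entropy rate $h$, the normalized log-density converges to $-h$ in $L^1$. This is the Shannon–McMillan theorem for densities; see [15]. Applying it and the ergodic theorem to each path shows that the right-hand side of (7), divided by $n$, converges in $L^1$ to a constant that does not depend on $P$.

Condition (ii) therefore holds with $R_2=c$. Lemma 6 and (6) now give the lower bound in (2). ∎

The scheme meets a peak-power constraint and makes no use of the eavesdropper's noise. Also, (7) can be applied antenna by antenna. So (2) remains true, with another constant $c$, against a noiseless eavesdropper with any fixed number of independently fading antennas of delay set $\mathcal E$.

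## III. Proof of Theorem 2

For $\mathcal J\subset\mathbb Z$, the *two-layer order of $\mathcal J$* puts $\mathcal J$ above its complement and orders each of the two sets naturally. If $\mathcal J+\mathcal E=\mathbb Z$, then only elements of $\mathcal J$ are heard through $\mathcal E$, while every $k\notin\mathcal J+\mathcal B$ tops $k-\mathcal B$. Hence
$$
\mathcal J+\mathcal E=\mathbb Z\quad\Longrightarrow\quad\lambda\ge1-\overline{\operatorname{dens}}(\mathcal J+\mathcal B),\tag{8}
$$
where $\overline{\operatorname{dens}}$ denotes upper density.

### A. Consecutive Delays

Fix an order, and call the integers heard through $\mathcal E=\{0,\dots,M\}$ *peaks*. If $j<j'$ are successive peaks, call $[j,j')$ a *cell* of length $g=j'-j$.

**Lemma 7.** *Every cell $[j,j')$ has length at most $M+1$, and all integers strictly between $j$ and $j'$ lie below both. Consequently, a finite interval that contains a peak is topped by a peak.*

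*Proof:* Suppose that $[k-M,k]$ and $[k+1-M,k+1]$ have different top elements $j$ and $j'$. They cannot both lie in both windows, so $j=k-M$ or $j'=k+1$. In either case $j<j'\le j+M+1$, and the integers strictly between them lie in both windows. The top element is thus nondecreasing in $k$, so all pairs of successive peaks arise in this way.

For the last claim, any non-peak in such an interval lies below its two neighboring peaks, at least one of which is in the interval. ∎

Call a time $k$ in the cell $[j,j')$ *covered* if $k\le j+L$, and *open* otherwise. By Lemma 7, the receiver's window at a covered time is topped by a peak. At an open time the window lies strictly between $j$ and $j'$. The cell therefore contains at most
$$
(g-1-L)^+\le g\,\frac{(M-L)^+}{M+1}
$$
private integers. This proves the upper bound in (a). The lower bound is (8) with $\mathcal J=(M+1)\mathbb Z$.

### B. The Covering Bound

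For a periodic order, the integers heard through $\mathcal E$ form a periodic set $\mathcal J$ with $\mathcal J+\mathcal E=\mathbb Z$. None of them is private, so Lemma 4(i) gives $\lambda\le1-\tau(\mathcal E)$.

Conversely, take any periodic $\mathcal J$ with $\mathcal J+\mathcal E=\mathbb Z$, and order the integers by the value of
$$
j+(M+\tfrac12)\mathbf 1\{j\in\mathcal J\}.
$$
Every $\mathcal E$-window is then topped by an element of $\mathcal J$. If the nonzero elements of $\mathcal B$ are at least $M+1$, then every $j$ tops $j-\mathcal B$. So all integers outside $\mathcal J$ are private, which proves (b).

### C. Two Paths

Residue classes modulo $\gcd(L,M)$ do not interact, so we may assume that $\gcd(L,M)=1$. An integer $j$ is private exactly when it lies below both of $j\pm M$ and above at least one of $j\pm L$.

*The case $L\ge2$.* By (b), $\lambda\le1/2$. Write each integer uniquely as $j=sL+tM$ with $0\le s<M$. Give it the key $(t,s)$ if $t$ is even and $(t+\frac32,s)$ if $t$ is odd, and order the keys lexicographically.

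Let $t$ be even. Then $j\prec j\pm M$. The integer $j-L$ has coordinates $(s-1,t)$ if $s\ge1$, and $(M-1,t-L)$ if $s=0$. In both cases $j-L\prec j$. Thus half of the integers are private.

*The case $L=1$.* If $M=1$, then $\lambda=0$, so let $M\ge2$. Use the two-layer order of the set of integers congruent to $M,\dots,2M-2$ modulo $2M-1$. Let $j$ be congruent to one of $1,\dots,M-1$. Then $j-1\prec j$; also $j\prec j+M$, because $j$ is in the lower layer; and $j\prec j-M$, because $j-M$ is in the upper layer. Hence $\lambda\ge(M-1)/(2M-1)$.

For the reverse inequality, consider the pairs $\{i,i+M\}$. Only the lower element of a pair can be private, and each integer lies in two pairs. It therefore suffices to show that, among any $2M-1$ consecutive pairs, some pair has no private element.

Suppose instead that pair $i$ has a private element $p_i$ for $i=1,\dots,2M-1$. One of the integers $p_i\pm1$ lies below $p_i$, and it belongs to pair $i\pm1$. So
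$$
p_{i-1}\prec p_i\quad\text{or}\quad p_{i+1}\prec p_i,\qquad1<i<2M-1.\tag{9}
$$

If some $j\in[M+1,2M-1]$ were private, then $p_{j-M}=p_j=j$. A lower neighbor of $j$ belongs to pair $j-1$ or to pair $j-M+1$. The lowest of $p_{j-M},\dots,p_j$ would thus occur at an interior index, contradicting (9).

It follows that $1,\dots,M-1$ and $2M+1,\dots,3M-1$ are private, as is one of $M$ and $2M$. So there are $M$ consecutive private integers $i+1,\dots,i+M$. Since $i+M\prec i$ and $i+1\prec i+M+1$, the lowest of them lies below both of its neighbors and is not private. This contradiction proves (c).

### D. Generic Delays

The upper bound follows from (b), and we may assume that $|\mathcal E|\ge2$. We apply (8) to a set defined by a rotation of the circle. For related results on covering alone, see [12, Sec. 7].

Define an open box $\mathcal O\subset(\mathbb R/\mathbb Z)^q$ as follows. The coordinates belonging to $\mathcal B$ are within $\epsilon/4$ of $0$, and the $i$-th coordinate belonging to $\mathcal E$ is within $\epsilon/4$ of $i/|\mathcal E|$. By uniform approximation, there is a real trigonometric polynomial $f$ of positive mean that is negative outside $\mathcal O$. Let $Q$ bound its degree in each variable.

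Under the hypothesis of (d), $\int_0^1f(\omega d_1,\dots,\omega d_q)\,d\omega$ equals the mean of $f$. Hence $(\omega d_1,\dots,\omega d_q)\in\mathcal O$ for some irrational $\omega$. Put
$$
\mathcal J=\bigl\{j:\ \omega j\in[-\epsilon/4,\ 1/|\mathcal E|+\epsilon/4]\bmod1\bigr\}.
$$
For each $k$ there is an $i\in\{0,\dots,|\mathcal E|-1\}$ with $\omega k-i/|\mathcal E|\in[0,1/|\mathcal E|)$ modulo 1. Hence $\mathcal J+\mathcal E=\mathbb Z$.

On the other hand, for $k\in\mathcal J+\mathcal B$ the point $\omega k$ lies in a fixed arc of length $1/|\mathcal E|+\epsilon$. The equidistribution of $(\omega k)$ and (8) complete the proof. ∎

## IV. Proof of Theorem 3

Given $X=x$, each observer's outputs are independent circularly-symmetric Gaussians, with variances
$$
v_k=1+\sum_{\ell=0}^L\alpha_\ell|x_{k-\ell}|^2,\qquad w_k=1+\sum_{\ell=0}^M\beta_\ell|x_{k-\ell}|^2.
$$
The phases carry no information, so we work with $S_k=\log|Y_k|^2$ and $T_k=\log|\tilde Y_k|^2$. Each of $S_k-\log v_k$ and $T_k-\log w_k$ has density $\exp(s-e^s)$, mean $-\gamma$, and entropy $1+\gamma$.

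Let $\mathcal V=[0,1]^m$ if $L=0$, and otherwise let
$$
\mathcal V=\bigl\{t\in[0,1]^m:\ t_i\le\max\{t_{i-1},t_{i+1}\}\text{ for }1<i<m\bigr\}.
$$
In the second case, a point with distinct coordinates lies in $\mathcal V$ exactly when they decrease to their minimum and then increase. There are $2^{m-1}$ such orderings. In both cases, then, $\mathcal V$ is compact with volume $V$. Write
$$
\Gamma(N)=m(\log N-1-\gamma)+\log V.
$$
In this section, $o(1)$ terms vanish as $P\to\infty$, uniformly in $n$ and in the input.

### A. Converse

We show that a cell of length $M+1$ with well-separated peaks contributes at most $\Gamma+o(1)$, and that departures from this pattern cost more than they can convey.

*Step 1: Reduction to a peak constraint.* Replace by zero every input with $|X_j|^2>P\log^2P$. Let $\Omega$ be the set of times $k\le n$ for which $[k-M,k]$ contains a replaced input. By Markov's inequality, $p=\mathsf E|\Omega|/n\le(M+1)/\log^2P$. Since the outputs are independent given $X$,
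$$
-H(\Omega)\le I(W;Y)-I(W;\Omega,Y_{\Omega^c})\le I(X;Y_\Omega|\Omega).
$$
Here $H(\Omega)\le nH_b(p)$, where $H_b$ is the binary entropy function. The Gaussian entropy bound and Jensen's inequality give $I(X;Y_\Omega|\Omega)\le np\log(cP/p)$. Both bounds are $n\,o(1)$.

The same estimates hold after the replacement, which leaves $Y_{\Omega^c}$ unchanged, and they hold for the eavesdropper. The right-hand side of (1) thus changes by $n\,o(1)$. We may therefore assume that
$$
u_j:=\log(1+|x_j|^2)\le N:=\log(1+P\log^2P).
$$
Note that $\log N=\log\log P+o(1)$.

*Step 2: A duality bound.* The right-hand side of (1) depends only on the marginal channels, so we may couple $S$ and $T$ arbitrarily given $X$. For any function $\Phi$ of $X$ and any *reference law* $\mathsf Q(\cdot|T,\Phi)$,
$$
I(W;S)-I(W;T)\le I(X;S|T)\le H(\Phi)+\mathsf E\,\mathsf D\bigl(P_{S|X,T}\,\big\|\,\mathsf Q(\cdot|T,\Phi)\bigr),\tag{10}
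$$
where $\mathsf D$ denotes relative entropy. The last step is the duality bound of [1], applied conditionally.

We keep the pairs $(S_k,T_k)$ independent over $k$ given $X$, and we take $\mathsf Q$ to be a product over groups of times. The relative entropy then splits into one term per group. We call the mean of such a term given $X=x$ its *cost*. Except in case 1 below, $S_k$ and $T_k$ are independent given $X$.

*Step 3: The reference law.* Put $u_j=0$ outside $[1,n]$, order $\mathbb Z$ by $(u_j,j)$, and form the cells of Section III-A. Let $a_k$ and $\tilde a_k$ be the maxima of $u$ over $[k-L,k]$ and $[k-M,k]$. Given $X=x$,
$$
\mathsf E|S_k-a_k|\le c,\qquad\mathsf E|T_k-\tilde a_k|\le c.\tag{11}
$$
Call a cell $[j,j')$

- *inner* if $j>M$ and $j'\le n-M$;
- *clean* if its length is $M+1$ and $u_i\le\min\{u_j,u_{j'}\}-\sqrt N$ for all $j<i<j'$;
- *regular* if it is inner and both it and the preceding cell are clean.

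At most $c$ times in $[1,n]$ lie outside the inner cells. A Laplace reference density for $S_k$ with center $z$ and scale $\rho$ costs at most $\log(2\rho)+\mathsf E|S_k-z|/\rho$. We distinguish five cases.

**Case 1: a covered time $k=j+\ell$ of a regular cell.** Every $i\ne j$ in $[j-M,j+M]$ has $0\le u_i\le u_j-\sqrt N$. Hence
$$
v_k/w_k=(\alpha_\ell/\beta_\ell)\bigl(1+O(e^{-\sqrt N})\bigr).
$$
Let $\kappa_\ell=(1-1/N)\alpha_\ell/\beta_\ell$. For large $N$, the number $p_k=1-\kappa_\ell w_k/v_k$ lies in $[0,2/N]$. Couple the outputs by
$$
|Y_k|^2=\kappa_\ell|\tilde Y_k|^2+F_k.
$$
Here, given $X$, the variable $F_k$ is independent of $\tilde Y_k$. It is zero with probability $1-p_k$, and otherwise exponential with mean $v_k$. This decomposition of the exponential law, known from [16], gives the correct marginal, as the Laplace transforms show:
$$
\frac1{1+s(1-p_k)v_k}\Bigl(1-p_k+\frac{p_k}{1+sv_k}\Bigr)=\frac1{1+sv_k}.
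$$
Under the reference law, let $F_k$ be zero with probability $1-2/N$, and otherwise let $\log F_k$ be Laplace with center 0 and scale $N$. The cost is at most
$$
-\log(1-2/N)+\frac2N(\log N+c)=o(1).
$$

**Case 2: the $m$ open times of a regular cell, as one group.** If $L\ge1$, each of the receiver's windows lies in the union of the two adjacent ones, so $a_k\le\max\{a_{k-1},a_{k+1}\}$. For every $L$, the $m$ values $a_k$ thus form a point of $N\mathcal V$.

Use the reference density proportional to $\exp(-\operatorname{dist}(s,N\mathcal V)/\sqrt N)$ on $\mathbb R^m$. By dominated convergence, its normalizing constant is
$$
N^m\int e^{-\sqrt N\operatorname{dist}(t,\mathcal V)}\,dt=N^m(V+o(1)).
$$
By (11), the cost is at most $\Gamma(N)+o(1)$.

**Case 3: a covered time $k$ of any other inner cell.** By Lemma 7, $a_k=\tilde a_{k'}$ for some $k'\in[1,n]$ with $|k'-k|\le M$. The Laplace density with center $T_{k'}$ and scale 1 costs at most $c$.

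**Case 4: one open time of an inner cell of length $M+1$ that is not clean.** The largest $u_i$ with $j<i<j'$ equals $a_k$ for some open time $k$, and it is within $\sqrt N$ of $u_j$ or $u_{j'}$. Hence $|a_k-\tilde a_{k'}|\le\sqrt N$ for some $k'\in[1,n]$ with $|k'-k|\le2M+1$. For one such $k$, use the Laplace density with center $T_{k'}$ and scale $\sqrt N$. The cost is at most $\frac12\log N+c$.

**Case 5: any remaining time.** The Laplace density with center 0 and scale $N$ costs at most $\log N+c$.

*Step 4: Summation.* Let $\mathcal I$ be the set of times in $[1,n]$ outside the regular cells. Let $\Phi$ specify $\mathcal I$ and, for each of its elements, the case that applies and the offset $k'-k$ where there is one. Since all regular cells have length $M+1$, the set $\mathcal I$ determines them. So $\Phi$ determines the reference law. With $d=\mathsf E|\mathcal I|/n$,
$$
H(\Phi)\le nH_b(d)+cnd.
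$$

A regular cell costs at most $\Gamma(N)+o(1)$, and any other clean inner cell costs at most $\Gamma(N)+c$. An inner cell of length $g$ that is not clean costs at most
$$
\frac{g\,\Gamma(N)-\log N}{M+1}+c.
$$
For $g=M+1$ this follows from case 4, since $M+1\ge2$. For $g\le M$ it follows from $(g-1-L)^+\le(gm-1)/(M+1)$.

Every inner cell that is not regular is either not clean or follows a cell that is not clean. So at least $(|\mathcal I|-c)/(2M+2)$ inner cells are not clean. The right-hand side of (10), divided by $n$, is therefore at most
$$
\frac{\Gamma(N)}{M+1}+o(1)+H_b(d)-\zeta d+\frac{c\log N}n,\qquad\zeta=\frac{\log N}{2(M+1)^2}-c.
$$
Finally, $H_b(d)-\zeta d\le\log(1+e^{-\zeta})=o(1)$. Letting $n\to\infty$ in (1) proves the converse.

### B. Direct Part

Now let $N=\log P$. For each block of $M+1$ symbols, independently draw a vector $t$ uniformly from those points of $N\mathcal V$ whose coordinates lie in $[\sqrt N,N-\sqrt N]$ and differ pairwise by at least $\sqrt N$. Then
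$$
h(t)=m\log N+\log V+o(1).
$$

Send the block $(\sqrt P,\xi_1,\dots,\xi_M)$, where the $\xi_i\ge0$ are chosen as follows. If $L=0$, let $\xi_i^2=e^{t_i}/\alpha_0$. If $L\ge1$, let $t_p$ be the smallest coordinate of $t$, and let
$$
(\xi_1^2,\dots,\xi_M^2)=\Bigl(\frac{e^{t_1}}{\alpha_L},\dots,\frac{e^{t_p}}{\alpha_L},\underbrace{0,\dots,0}_{L},\frac{e^{t_{p+1}}}{\alpha_0},\dots,\frac{e^{t_m}}{\alpha_0}\Bigr).
$$
The decreasing part is thus received through the last path, and the increasing part through the first. For large $P$, no symbol has power above $P$.

The receiver keeps the $m$ outputs whose windows are $(\xi_i,\dots,\xi_{i+L})$, $i=1,\dots,m$. Denote their log-powers by $S'=(S'_1,\dots,S'_m)$. The channel from $t$ to $S'$ is memoryless across blocks, and the $i$-th output has conditional variance $e^{t_i}(1+O(e^{-\sqrt N}))$. Gibbs' inequality with the density $\exp(s-e^s)$ gives $h(S'_i-t_i)\le1+\gamma+o(1)$. Hence
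$$
I(t;S')\ge h(t)-h(S'-t)\ge\Gamma(N)-o(1).
$$
By the random coding theorem for memoryless channels, condition (i) of Lemma 6 holds with $R_1=\Gamma(N)/(M+1)-o(1)$.

Each of the eavesdropper's windows contains exactly one of the symbols $\sqrt P$, say at delay $\ell_k$. So $w_k=\beta_{\ell_k}P(1+\epsilon_k)$, where $0\le\epsilon_k\le\epsilon=ce^{-\sqrt N}$. Let $q_n$ be the density of independent Gaussians with variances $\beta_{\ell_k}P$. Then
$$
\log\frac{p(\tilde Y|X)}{q_n(\tilde Y)}=\sum_{k=1}^n\Bigl(\epsilon_k\frac{|\tilde Y_k|^2}{w_k}-\log(1+\epsilon_k)\Bigr)\le\epsilon\sum_{k=1}^n\frac{|\tilde Y_k|^2}{w_k}.
$$
The last sum consists of IID exponentials of mean 1. Condition (ii) therefore holds with $R_2=\epsilon=o(1)$, and Lemma 6 completes the proof. ∎

## V. Conclusion

Noncoherent channels with finitely many paths all have capacity pre-loglog 1, but they let different symbols through. An eavesdropper keeps the secrecy capacity bounded exactly when the receiver's delay set is a union of translates of the eavesdropper's. In all other cases the secrecy capacity is asymptotically a positive rational fraction of the ordinary capacity, and this fraction is determined by the delays alone.

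These results assume that the eavesdropper does not know its fading and that the transmitter knows both delay sets. They are stated for the normalized leakage criterion of Section I-B. When $\lambda>0$, our bounds outside the setting of Theorem 3 differ by a term of order $\log\log\log\mathsf{SNR}$, which we have not determined.

## References

[1] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[2] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," in *Proc. IEEE ISIT*, 2008, arXiv:0801.0672.

[3] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[5] P. Mukherjee and S. Ulukus, "Fading wiretap channel with no CSI anywhere," in *Proc. IEEE ISIT*, 2013.

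[6] T.-Y. Liu, P. Mukherjee, S. Ulukus, S.-C. Lin, and Y.-W. P. Hong, "Secure degrees of freedom of MIMO Rayleigh block fading wiretap channels with no CSI anywhere," *IEEE Trans. Wireless Commun.*, vol. 14, 2015.

[7] M. Kobayashi, P. Piantanida, S. Yang, and S. Shamai, "On the secrecy degrees of freedom of the multi-antenna block fading wiretap channels," in *Proc. IEEE ISIT*, 2010, arXiv:1001.2410.

[8] J. de D. Mutangana and R. Tandon, "Blind MIMO cooperative jamming: Secrecy via ISI heterogeneity without CSIT," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

[9] A. Lapidoth, "On the high-SNR capacity of noncoherent networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[11] D. J. Newman, "Complements of finite sets of integers," *Michigan Math. J.*, vol. 14, 1967.

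[12] B. Bollobás, S. Janson, and O. Riordan, "On covering by translates of a set," *Random Structures Algorithms*, vol. 38, 2011, arXiv:0910.3815.

[13] F. Chung, P. Diaconis, and R. Graham, "Universal cycles for combinatorial structures," *Discrete Math.*, vol. 110, 1992.

[14] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] A. R. Barron, "The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 13, 1985.

[16] D. P. Gaver and P. A. W. Lewis, "First-order autoregressive gamma sequences and point processes," *Adv. Appl. Probab.*, vol. 12, 1980.
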